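# The exact asymptotic worst-case residual of the preconditioning Krasnosel'skiĭ-Mann method with small Tikhonov terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic worst-case residual of Artsawang's preconditioning Krasnosel'skiĭ-Mann method, and of the method of Boţ, Csetnek and Meier, for the sum of a maximally monotone and a cocoercive operator. We assume that the Tikhonov factors satisfy $k(1-\delta_k)\to c\in[0,1)$ and $\sum(1-\delta_k)=\infty$, that the parameters have variation $O(1/k)$ after step $k$, and that the limiting relaxations are nondegenerate. In every Hilbert space of dimension at least two, the worst residual at step $k$, over problems with a solution of norm at most $R$, is asymptotic to $KRk^{-1/2}\prod_{\sqrt k<j\le k}\delta_j$. Norms are those of a coercive preconditioner. The constant $K$ is explicit and independent of the initial point. As a consequence, the second forward-backward step does not improve the asymptotic worst case per evaluation.

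**Keywords:** Krasnosel'skiĭ-Mann method; Tikhonov regularization; monotone inclusion problem; worst-case rate; fractional differences

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $M$ is a bounded self-adjoint operator on $\mathcal H$ with $\inf_{\|x\|=1}\langle Mx,x\rangle>0$. We write $\|x\|_M^2=\langle Mx,x\rangle$.

We consider the monotone inclusion problem

$$\text{find }x\in\mathcal H\text{ such that }0\in Ax+Bx,\tag{1.1}$$

where $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone and $B:\mathcal H\to\mathcal H$ is $M$-cocoercive. Its solutions are the fixed points of the preconditioned forward-backward operator [2, 3]

$$T:=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B),\qquad 0<\lambda<2.$$

The accuracy of a point $x$ is measured by the residual $\|x-Tx\|_M$.

For the classical Krasnosel'skiĭ-Mann method, the residual is $O(k^{-1/2})$; see [4] and its references. For the proximal point method, Gu and Yang [5] found the exact worst case. In dimension at least two it is asymptotic to $R/\sqrt{ek}$, where $R$ is the initial distance to the solution set.

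In 2019, Boţ, Csetnek and Meier [6] obtained strong convergence by inserting Tikhonov factors $\delta_k\to1$:

$$(\mathbf{BCM19})\qquad x_{k+1}=\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k).$$

In 2023, Artsawang [1] added a second forward-backward step, with the aim of accelerating the method, and proved strong convergence of

$$(\mathbf{A23})\qquad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big).$$

Both schemes are variants of Halpern's iteration [7] with anchor weights $1-\delta_k$. For weights close to $c/k$, the rate $O(1/k)$ was proved by Sabach and Shtern [8] for $c=2$ and, with the exact constant, by Lieder [9] for $c=1$. Cheval, Kohlenbach and Leuştean [10] proved this rate for (BCM19) with $c=2$.

For $0<c<1$, Suh, Park and Ryu [11] obtained the rate $O(k^{-c})$ for nonexpansive operators and showed that its continuous-time counterpart is tight. Boţ and Nguyen [12] gave estimates of this kind for general regularization terms and applied them to averaged operators. Shehu [13] showed that, for a plane rotation by a small angle $\varphi$, the iterates have size about $\Gamma(1+c)(k\varphi)^{-c}$.

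The experiments in [1] use $\delta_k=1-c/(k+1)$ with $10^{-4}\le c\le10^{-1}$, and select $c=0.0005$ for both methods. The bound $O(k^{-c})$ is then far weaker than the bound $O(k^{-1/2})$ that holds with no Tikhonov term. This raises a question. *Does a small Tikhonov term slow the method down or speed it up, by exactly how much, and does the second step help?*

The main contribution of this article is an exact asymptotic answer. Suppose that $\dim\mathcal H\ge2$, that $k(1-\delta_k)\to c\in[0,1)$ and $\alpha_k\to\alpha$, and that Assumption 3.1 below holds. Then the worst residual of (A23), over all problems with a solution of $M$-norm at most $R$, is asymptotic to

$$\frac{\Gamma(1+c)}{(2-\alpha)^c}\left(\frac{1-c}{e\sigma}\right)^{\frac{1-c}2}\frac R{\sqrt k}\prod_{\sqrt k<j\le k}\delta_j,\qquad \sigma=(2-\alpha)\Big(1-\frac\lambda2\Big)+\alpha(1-\alpha).\tag{1.2}$$

Thus the Tikhonov term helps, but only the factors with index beyond $\sqrt k$ enter the product. For $\delta_k=1-c/(k+1)$ with $0<c<1$, the order is $k^{-(1+c)/2}$, which is smaller than both $k^{-c}$ and $k^{-1/2}$. We obtain the corresponding formula for (BCM19) and compare the two methods.

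Damped rotations give the lower bound, by a computation related to that of [13]. The main work is to show that no nonlinear problem is asymptotically worse. For this we prove a fractional difference inequality for Halpern orbits. Its proof uses the positivity of diagonally dominant matrices with nonpositive off-diagonal entries, an idea from stability theory [14]. We combine it with a theorem of von Neumann and Schoenberg [15].

## 2. Preliminaries

The operator $B$ is *$M$-cocoercive* if $\langle x-y,Bx-By\rangle\ge\|Bx-By\|^2_{M^{-1}}$ for all $x,y$. In the inner product $\langle M\cdot,\cdot\rangle$, the operator $M^{-1}A$ is maximally monotone and $M^{-1}B$ is $1$-cocoercive. **From now on, all inner products and norms are those induced by $M$.** Put

$$G:=I-T,\qquad \beta:=2-\lambda/2,\qquad \Omega(\xi):=2-2\cos\xi .$$

**Lemma 2.1.** [16, Proposition 26.1] *The zeros of $G$ are the solutions of (1.1), and $T$ is $1/\beta$-averaged, that is,*

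$$2\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2\qquad\forall x,y\in\mathcal H.\tag{2.1}$$

In particular, $G$ is $2/\beta$-Lipschitz, and for $r\in[0,\beta]$,

$$\|(x-rGx)-(y-rGy)\|^2+r(\beta-r)\|Gx-Gy\|^2\le\|x-y\|^2.\tag{2.2}$$

**Lemma 2.2.** [15] *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous with $\psi(0)=0$. Suppose that $\sum_{i,j}\theta_i\theta_j\psi(|r_i-r_j|)\le0$ for all finite families of reals $r_i,\theta_i$ with $\sum\theta_i=0$. Then there is a positive measure $\mu$ on $[0,\infty)$ such that*

$$\psi(r)=\int\Omega(r\xi)\,\xi^{-2}\,d\mu(\xi),$$

*where the integrand equals $r^2$ at $\xi=0$.*

For $0<c<1$, define $h_k$ and $b_k$ by

$$(1-\zeta)^c=\sum_{k\ge0}h_k\zeta^k,\qquad(1-\zeta)^{-1-c}=\sum_{k\ge0}b_k\zeta^k,$$

with $h_k=0$ for $k<0$. Put $\bar h_k:=h_0+\dots+h_k$ and $\Lambda:=\Gamma(1+2c)\sin(\pi c)/\pi$. The following facts are classical. Item (iii) is Gauss's summation formula applied to $h_l\,{}_2F_1(-c,l-c;l+1;1)$.

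**Lemma 2.3.** *Let $0<c<1$.*

(i) *$h_0=1$, $h_k<0$ for $k\ge1$, and $(\bar h_k)$ is positive and decreasing.*

(ii) *$b_0=1$, $b_{k-1}/b_k=k/(k+c)$, $b_k\sim k^c/\Gamma(1+c)$, and $\sum_{j=0}^kh_{k-j}b_j=1$.*

(iii) *For $l\ge1$, $\ \omega_l:=-\sum_{k\ge0}h_kh_{k+l}=\Lambda\,\Gamma(l-c)/\Gamma(l+1+c)>0$, and $\omega_l\sim\Lambda l^{-1-2c}$.*

(iv) *$\Lambda\int_0^\infty\Omega(r\xi)r^{-1-2c}\,dr=\xi^{2c}$ for $\xi\ge0$.*

**Lemma 2.4.** [17] *Suppose that $0\le u_{k+1}\le(1-\varepsilon_k)u_k+\varepsilon_kv_k$, where $\varepsilon_k\in[0,1]$, $\sum\varepsilon_k=\infty$ and $\limsup v_k\le0$. Then $u_k\to0$.*

## 3. Main results

We analyze the following scheme. The choice $(s_k,t_k)=(1-\alpha_k,1)$ gives (A23), and $(s_k,t_k)=(0,1-\alpha_k)$ gives (BCM19).

---

**Algorithm 1**

**Initialization:** Take $\delta_k\in(0,1]$, $s_k,t_k\in[0,\beta]$ and $x_1\in\mathcal H$.

**Iterative steps:** For $k\ge1$, compute

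$$y_k=\delta_kx_k,\qquad w_k=y_k-s_kGy_k,\qquad x_{k+1}=w_k-t_kGw_k.$$

---

**Assumption 3.1.** Put $\varepsilon_k:=1-\delta_k$ and $\eta_k:=|\delta_{k+1}-\delta_k|+|s_{k+1}-s_k|+|t_{k+1}-t_k|$. We assume:

(1) $k\varepsilon_k\to c\in[0,1)$ and $\sum\varepsilon_k=\infty$;

(2) $\sum_{j\ge k}\eta_j=O(1/k)$;

(3) the limits $s=\lim s_k$ and $t=\lim t_k$ satisfy $0\le s<\beta$ and $0<t<\beta$.

**Remark 3.1.** Given (1), the part of (2) concerning $(\delta_k)$ holds whenever this sequence is eventually nondecreasing. Condition (3) is automatic for (A23). All parameter sequences tested for (A23) and (BCM19) in [1] satisfy the assumption.

Fix $M$, $\lambda$, $x_1$, the parameter sequences and $R>0$. Call a problem (1.1) *admissible* if it has a solution $p$ with $\|p\|\le R$. Define

$$W_k:=\sup_{\text{admissible problems}}\|x_k-Tx_k\|,\qquad \Phi_k:=\frac1{\sqrt k}\prod_{\sqrt k<j\le k}\delta_j,$$

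$$\tau:=s+t,\qquad\sigma:=s(\beta-s)+t(\beta-t),\qquad\gamma:=1-c,\qquad K:=\frac{\Gamma(1+c)}{\tau^c}\Big(\frac\gamma{e\sigma}\Big)^{\gamma/2}.$$

**Theorem 3.1.** *Let Assumption 3.1 hold.*

(i) *We have $\limsup W_k/\Phi_k\le KR$. If $\dim\mathcal H\ge2$, then*

$$\lim_{k\to\infty}\frac{W_k}{\Phi_k}=KR,$$

*and the limit is the same when only affine $A$ and $B$ are allowed.*

(ii) *For each fixed admissible problem, $\|x_k-Tx_k\|=o(\Phi_k)$.*

By (ii), the extremal problems must change with $k$.

In the proofs, $C$ denotes positive constants depending only on the fixed data, not on the admissible problem. Subscripts indicate further dependence. Until the proof of (ii), the symbols $O$ and $o$ and the phrase "for large $k$" are also uniform over admissible problems.

### 3.1. The order of the residual

Put $a_0:=1$ and $a_k:=(\delta_1\cdots\delta_k)^{-1}$, so that $a_k\uparrow\infty$ and $\Phi_k=a_{\lfloor\sqrt k\rfloor}/(a_k\sqrt k)$. Fix $c'\in(c,1)$. Since $\log(a_k/a_{k-1})=(c+o(1))/k$, we have

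$$\frac{a_j}{a_k}\le C\Big(\frac jk\Big)^{c'}\quad(j\ge k\ge1),\qquad\frac{a_j}{a_k}\to r^c\quad\text{if }k\to\infty\text{ and }\frac jk\to r\in(0,\infty).\tag{3.1}$$

The first two bounds below follow from this. The third follows from Assumption 3.1(2) by summing over dyadic blocks:

$$C^{-1}k^{(1-c')/2}\le k\Phi_k\le\sqrt k,\qquad\sum_{j\ge n}a_j(\eta_j+j^{-2})\le C\frac{a_n}n.\tag{3.2}$$

In particular, $1/k=o(\Phi_k)$.

By (2.2), $\|x_{k+1}-p\|\le\|w_k-p\|\le\|y_k-p\|\le\delta_k\|x_k-p\|+\varepsilon_kR$. Induction gives

$$\|y_k-p\|\le R+\|x_1\|/a_k.\tag{3.3}$$

Hence all iterates and their images under $G$ have norm at most $C$. Put $d_k:=y_{k+1}-y_k$ and $g_k:=sGy_k+tGw_k$. Since $s_k-s$ and $t_k-t$ are $O(1/k)$,

$$d_k=-s_kGy_k-t_kGw_k-\varepsilon_{k+1}x_{k+1}=-g_k+O(1/k),\qquad Gx_k=Gy_k+O(1/k).\tag{3.4}$$

The next lemma extends the usual estimate for consecutive iterates, as in [1, 6], to an arbitrary lag $l$. Put

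$$D_k(l):=s_k(\beta-s_k)\|Gy_{k+l}-Gy_k\|^2+t_k(\beta-t_k)\|Gw_{k+l}-Gw_k\|^2.$$

**Lemma 3.1.** *For $k\ge n\ge1$ and $l\ge1$,*

$$\Big(a_k^2\|y_{k+l}-y_k\|^2+\sum_{j=n}^{k-1}a_j^2D_j(l)\Big)^{1/2}\le a_n\|y_{n+l}-y_n\|+\frac{Cl\,a_n}n.$$

*Proof.* By (2.2) and boundedness,

$$\begin{aligned}
\|w_{k+l}-w_k\|&\le\big(\|y_{k+l}-y_k\|^2-s_k(\beta-s_k)\|Gy_{k+l}-Gy_k\|^2\big)^{1/2}+C|s_{k+l}-s_k|,\\
\|x_{k+l+1}-x_{k+1}\|&\le\big(\|w_{k+l}-w_k\|^2-t_k(\beta-t_k)\|Gw_{k+l}-Gw_k\|^2\big)^{1/2}+C|t_{k+l}-t_k|,\\
\|y_{k+l+1}-y_{k+1}\|&\le\delta_{k+1}\|x_{k+l+1}-x_{k+1}\|+C|\delta_{k+l+1}-\delta_{k+1}|.
\end{aligned}$$

Let $Z_k$ be the left side of the claimed inequality. We use $a_{k+1}\delta_{k+1}=a_k$ and, three times, the inequality $((u+v)^2+w)^{1/2}\le(u^2+w)^{1/2}+v$ for $u,v,w\ge0$. This gives

$$Z_{k+1}\le Z_k+Ca_k\sum_{j=k}^{k+l}\eta_j.$$

The errors for $k\ge n$ sum to at most $C(l+1)\sum_{j\ge n}a_j\eta_j$, and (3.2) applies. □

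**Lemma 3.2.** *For large $k$,*

$$\|Gy_{k+1}\|^2+C^{-1}\|Gw_k-Gy_k\|^2\le\|Gy_k\|^2+Ck^{-2},\tag{3.5}$$

$$\|Gw_k\|\le\|Gy_k\|\le C(\|d_k\|+1/k).\tag{3.6}$$

*Proof.* Let $u'=u-rGu+v$ with $0<r<\beta$, and put $\Delta=Gu'-Gu$. By (2.1), $\beta\|\Delta\|^2\le2\langle\Delta,v-rGu\rangle$. Therefore

$$\|Gu'\|^2\le\|Gu\|^2-\frac{\beta-r}r\|\Delta\|^2+\frac2r\|\Delta\|\|v\|\le\|Gu\|^2+\frac{\|v\|^2}{r(\beta-r)}.$$

Apply the first bound to $(u,u')=(y_k,w_k)$ with $v=0$; if $s_k=0$, then simply $w_k=y_k$. Apply the second to $(w_k,y_{k+1})$ with $v=-\varepsilon_{k+1}x_{k+1}$. This proves (3.5) and the first inequality in (3.6).

By Lipschitz continuity, $\langle Gy_k,Gw_k\rangle\ge(1-2s_k/\beta)\|Gy_k\|^2$. Hence

$$\|s_kGy_k+t_kGw_k\|\ge(s_k+t_k-2s_kt_k/\beta)\|Gy_k\|.$$

The coefficient tends to $s(1-t/\beta)+t(1-s/\beta)>0$, and (3.4) completes the proof. □

**Lemma 3.3.** *For large $n$, all $k>n$ and all $l\ge1$,*

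$$a_k\|d_k\|\le a_n\left(\frac{\|y_{n+l}-y_n\|}l+\frac{Cl}{\sqrt{k-n}}\Big(\|d_n\|+\frac1n\Big)+\frac Cn\right).\tag{3.7}$$

*Moreover, for all $k,n\ge1$,*

$$\|d_k\|+\|Gy_k\|\le C\Phi_k,\qquad\sum_{j\ge n}\big(\|\tau Gy_j+d_j\|^2+\|\tau Gw_j+d_j\|^2\big)\le\frac Cn.\tag{3.8}$$

*Proof.* Let $n\le j<k$. From $y_{j+l}-y_j=\sum_{i=0}^{l-1}d_{j+i}$ and (3.4),

$$\|d_j\|\le\frac{\|y_{j+l}-y_j\|}l+\sum_{i=0}^{l-1}\|g_{j+i+1}-g_{j+i}\|+\frac Cj.\tag{3.9}$$

Assumption 3.1(3) gives $\|g_{i+1}-g_i\|^2\le CD_i(1)$ for large $i$. Also $a_j/j\le Ca_n/n$. Thus Lemma 3.1 yields

$$a_k\|d_k\|\le a_j\|d_j\|+\frac{Ca_n}n,\qquad a_j\|y_{j+l}-y_j\|\le a_n\|y_{n+l}-y_n\|+\frac{Cla_n}n,$$

$$\sum_{i\ge n}a_i^2\|g_{i+1}-g_i\|^2\le Ca_n^2(\|d_n\|+1/n)^2.$$

Multiply (3.9) by $a_j$, average over $j$, and use the Cauchy-Schwarz inequality and the monotonicity of $(a_j)$. This proves (3.7).

Put $\Theta_k:=\|d_k\|/\Phi_k$. Take $n=\lfloor k/2\rfloor$ and $l=\lceil\theta\sqrt k\rceil$, where $0<\theta<1/2$. For $k$ large in terms of $\theta$, multiplying (3.7) by $\sqrt k/a_{\lfloor\sqrt k\rfloor}$ gives

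$$\Theta_k\le\frac{a_n\|y_{n+l}-y_n\|}{\theta a_l}+C\theta\,\Theta_n+\frac C{k\Phi_k},\tag{3.10}$$

with $C$ independent of $\theta$. Fix $\theta$ with $C\theta\le1/2$. Lemma 3.1, started at index $l$, gives $a_n\|y_{n+l}-y_n\|\le Ca_l$. Hence $\Theta_k\le C+\frac12\Theta_{\lfloor k/2\rfloor}$, so $(\Theta_k)$ is uniformly bounded. With (3.6), this proves the first bound in (3.8).

Since $\Phi_n^2\le1/n$, summing (3.5) gives $\sum_{j\ge n}\|Gw_j-Gy_j\|^2\le C/n$. The second bound now follows from (3.4). □

### 3.2. A fractional difference inequality

The next lemma supplies the sharp constant. For linear $S$, its iterates satisfy $z_k-p=-b_k^{-1}\sum_{j=0}^k\binom{k-j+c-1}{k-j}S^jp$, a Cesàro mean of order $c$. The proof inverts this averaging even when $S$ is nonlinear.

**Lemma 3.4.** *Let $0<c<1$, and let $S:\mathcal H\to\mathcal H$ be nonexpansive with $Sp=p$. Define $z_0=0$, $b_{k+1}z_{k+1}=b_kSz_k$ and $Y_k=b_k(z_k-p)$. Then, for every $n\ge0$,*

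$$\sum_{0\le i<j\le n}\omega_{j-i}\|Y_j-Y_i\|^2\le(n+1)\|p\|^2.$$

*Proof.* Put $v_k:=\sum_{j=0}^kh_{k-j}b_j(z_j-p)$. By Lemma 2.3(ii) and $z_0=0$,

$$v_0=-p,\qquad v_{k+1}=\sum_{j=0}^kh_{k-j}b_j(Sz_j-p).$$

For $0\le i,j\le n$, let $H_{ij}:=\sum_{k=0}^nh_{k-i}h_{k-j}$. If $l=j-i\ge1$, then

$$H_{ij}=\sum_{k=0}^{n-j}h_kh_{k+l}\le-\omega_l<0,$$

because the omitted terms of the series are positive.

Every real symmetric matrix $(L_{ij})$ satisfies

$$\sum_{i,j}L_{ij}\langle u_i,u_j\rangle=\sum_i\Big(\sum_jL_{ij}\Big)\|u_i\|^2-\sum_{i<j}L_{ij}\|u_i-u_j\|^2.\tag{3.11}$$

First take $L_{ij}=b_ib_jH_{ij}$. Its off-diagonal entries are negative, and its row sums are $b_i\bar h_{n-i}>0$. By nonexpansiveness, (3.11) does not increase when $u_i=z_i-p$ is replaced by $Sz_i-p$. This says that

$$\sum_{k=0}^n\|v_{k+1}\|^2\le\sum_{k=0}^n\|v_k\|^2.$$

Hence $\|v_{n+1}\|\le\|p\|$ for every $n$.

Now take $L=H$ and $u_i=Y_i$. By Lemma 2.3(i), the row sums satisfy $\sum_{k=i}^nh_{k-i}\bar h_k\ge\bar h_i\bar h_{n-i}>0$. Therefore

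$$\sum_{i<j}\omega_{j-i}\|Y_j-Y_i\|^2\le\sum_{i,j}H_{ij}\langle Y_i,Y_j\rangle=\sum_{k=0}^n\|v_k\|^2\le(n+1)\|p\|^2.\qquad\square$$

When $c>0$, we apply the lemma to $S:=(I-tG)\circ(I-sG)$. Since $z_{k+1}$ is a convex combination of $0$ and $Sz_k$, we have $\|z_k-p\|\le R$. By (3.6) and (3.8),

$$\|x_{k+1}-Sy_k\|\le|s_k-s|\|Gy_k\|+|t_k-t|\|Gw_k\|\le Ck^{-3/2}.$$

Also $\delta_{k+1}-b_k/b_{k+1}=o(1/k)$. It follows that $b_{k+1}\|y_{k+1}-z_{k+1}\|\le b_k\|y_k-z_k\|+o(k^{c-1})$. Summation gives

$$\|y_k-z_k\|\to0\quad\text{uniformly over admissible problems}.\tag{3.12}$$

### 3.3. Proof of the upper bound in Theorem 3.1

Choose integers $N\to\infty$, and an admissible problem for each $N$, such that $\|Gx_N\|/\Phi_N\to\limsup W_k/\Phi_k$. We suppress the dependence of the problem on $N$. Put

$$m:=\lfloor\sqrt N\rfloor,\qquad\psi_N(k,l):=\frac{a_k^2}{a_m^2}\|y_{k+l}-y_k\|^2,\qquad\kappa:=\frac\sigma{\tau^2}.$$

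We repeatedly use $a_N/(a_m\sqrt N)=1/(N\Phi_N)\to0$.

*Step 1: The limit of the distances.* Restrict to $u_0N\le k\le N$ and $0\le l\le Xm$, with $u_0,X>0$ fixed. By (3.8), $\sqrt{\psi_N(k,l)}$ is $C_{u_0}$-Lipschitz in $l/m$ for large $N$. By Lemma 3.1, it is nonincreasing in $k$ up to a uniform error $o(1)$.

Pass to a subsequence along which $\psi_N(\lfloor uN\rfloor,\lfloor rm\rfloor)$ converges for all rational $u\in(0,1)$ and $r\ge0$. The limits are nonincreasing in $u$. Remove from $(0,1)$ the countably many points at which one of them jumps, and call the remaining set $U$. Monotonicity and the Lipschitz bound give a function $\psi$ such that

$$\psi_N(k,l)\to\psi(u,r)\quad\text{whenever }k/N\to u\in U\text{ and }l/m\to r\ge0.\tag{3.13}$$

This function is continuous in $r$, and $\psi(u,r)\le C_ur^2$.

Let $k=\lfloor uN\rfloor$ and $r_1,\dots,r_q\in\mathbb R$. The squared distances between the points $(a_k/a_m)y_{k+\lfloor r_im\rfloor}$ tend to $\psi(u,|r_i-r_j|)$. Any points $P_i\in\mathcal H$ satisfy

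$$\sum_{i,j}\theta_i\theta_j\|P_i-P_j\|^2=-2\Big\|\sum_i\theta_iP_i\Big\|^2\quad\text{if }\sum_i\theta_i=0.\tag{3.14}$$

Thus Lemma 2.2 provides measures $\mu_u$ with

$$\psi(u,r)=\int\Omega(r\xi)\xi^{-2}\,d\mu_u(\xi).$$

By Fatou's lemma, $\mu_u$ is finite. By dominated convergence, its total mass is

$$F(u):=\lim_{r\downarrow0}\psi(u,r)/r^2.$$

*Step 2: Dissipation.* We claim that, for $u_1<u_2$ in $U$ and $r>0$,

$$\kappa\int_{u_1}^{u_2}\!\!\int\Omega(r\xi)\,d\mu_u(\xi)\,du\le\psi(u_1,r)-\psi(u_2,r).\tag{3.15}$$

Put $n_i=\lfloor u_iN\rfloor$ and $l=\lfloor rm\rfloor$. By Lemma 3.1, the upper limit of $\sum_{k=n_1}^{n_2-1}(a_k/a_m)^2D_k(l)$ is at most the right side of (3.15). Replace each $Gy_j$ and $Gw_j$ in this sum by $-d_j/\tau$. By (3.8), its square root changes by at most $Ca_N/(a_m\sqrt{n_1})\to0$. Hence

$$\limsup_N\ \kappa\sum_{k=n_1}^{n_2-1}\frac{a_k^2}{a_m^2}\|d_{k+l}-d_k\|^2\le\psi(u_1,r)-\psi(u_2,r).\tag{3.16}$$

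For $r'>0$, put $l'=\lfloor r'm\rfloor$ and

$$\Sigma_k:=y_{k+l+l'}-y_{k+l}-y_{k+l'}+y_k=\sum_{i=0}^{l'-1}(d_{k+l+i}-d_{k+i}).$$

By the Cauchy-Schwarz inequality, the sum in (3.16) is at least

$$\frac1{l'^2}\sum_{k=n_1}^{n_2-l'}\frac{a_k^2}{a_m^2}\|\Sigma_k\|^2.$$

If $k/N\to u\in U$, then (3.13) and (3.14) show that the summand tends to

$$2\psi(u,r)+2\psi(u,r')-\psi(u,r+r')-\psi(u,|r-r'|)=\int\Omega(r\xi)\Omega(r'\xi)\xi^{-2}\,d\mu_u(\xi).$$

Since $l'^2\sim r'^2N$, two applications of Fatou's lemma, as $N\to\infty$ and then as $r'\downarrow0$, prove (3.15). The functions of $u$ integrated here and below are measurable, since they are obtained from $\psi$ by limits and integration in $r$.

*Step 3: A moment bound.* We claim that

$$E(u):=\int\xi^{2c-2}\,d\mu_u(\xi)\le\bar R^2,\qquad\bar R:=\Gamma(1+c)R,\tag{3.17}$$

where the integrand is $+\infty$ at $0$. To prove this, we go back to iterates with index of order $m$.

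Fix $u\in U$ and integers $L>X\ge2$, and put $k=\lfloor uN\rfloor$. For large $N$, Lemma 3.1 and (3.1) give

$$\sqrt{\psi_N(k,l)}\le\frac{a_i}{a_m}\|y_{i+l}-y_i\|+CXL^{c'-1}\qquad(Lm\le i<L^2m,\ \ 1\le l\le Xm).\tag{3.18}$$

Suppose first that $c>0$. In this range, $a_i/a_m=\Gamma(1+c)m^{-c}b_i+o(1)$ uniformly. Moreover,

$$\|b_i(z_{i+l}-z_i)-(Y_{i+l}-Y_i)\|\le(b_{i+l}-b_i)R\le Cl\,i^{c-1}.$$

Together with (3.12), this turns (3.18) into

$$\sqrt{\psi_N(k,l)}\le\Gamma(1+c)m^{-c}\|Y_{i+l}-Y_i\|+CXL^{c'-1}+o(1).$$

Take the $\ell^2$ norm over $m/X\le l\le Xm$ with weights $m^{2c}\omega_l$, whose sum is at most $C_X$. Then take the quadratic mean over $i$, and apply Lemma 3.4 with $n=(L^2+L)m$. Letting $N\to\infty$ and using Lemma 2.3(iii), we obtain

$$\Big(\Lambda\int_{1/X}^X\psi(u,r)r^{-1-2c}\,dr\Big)^{1/2}\le\bar R\sqrt{\frac{L+1}{L-1}}+C_XL^{c'-1}.$$

Let $L\to\infty$ and then $X\to\infty$. By Lemma 2.3(iv) and Tonelli's theorem, $\Lambda\int_0^\infty\psi(u,r)r^{-1-2c}dr=E(u)$. This proves (3.17) for $c>0$.

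Suppose now that $c=0$, so that $a_i/a_m\to1$ in (3.18). By (3.3), the $Xm$ points $y_i$ with $Lm\le i<(L+X)m$ lie within $R+o(1)$ of $p$. For these points,

$$(Xm)^{-2}\sum_{i<j}\|y_i-y_j\|^2\le R^2+o(1).$$

The lag $l$ occurs $Xm-l$ times in this sum. Use (3.18), and let $N\to\infty$ and then $L\to\infty$. This gives

$$R^2\ge\int_0^X\frac{X-r}{X^2}\,\psi(u,r)\,dr=\int\Big(1-\frac{\Omega(X\xi)}{(X\xi)^2}\Big)\xi^{-2}\,d\mu_u(\xi),$$

where the last integrand is $X^2/12$ at $0$. Fatou's lemma, as $X\to\infty$, proves (3.17).

*Step 4: The sharp bound for $F$.* If $c>0$, integrate (3.15) against $\Lambda r^{-1-2c}dr$. If $c=0$, integrate it against $X^{-2}(X-r)_+dr$ and let $X\to\infty$; here (3.17) excludes an atom at $0$ and justifies dominated convergence. Separately, divide (3.15) by $r^2$ and let $r\downarrow0$. The results are

$$\kappa\int_{u_1}^{u_2}\!\!\int\xi^{2c}\,d\mu_u\,du\le E(u_1)-E(u_2),\qquad\kappa\int_{u_1}^{u_2}\!\!\int\xi^2\,d\mu_u\,du\le F(u_1)-F(u_2).\tag{3.19}$$

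Thus $E$ and $F$ are nonincreasing, and we extend them monotonically to $(0,1)$.

Fix $u_*\in U$ with $F(u_*)>0$. Both functions are positive on $(0,u_*]$. Put $q:=(F/E)^{1/\gamma}$. Under the probability measure $\xi^{2c-2}d\mu_u/E(u)$, the mean of $\xi^{2\gamma}$ is $q(u)^\gamma$. Since $0<\gamma\le1$, Jensen's inequality gives

$$\int\xi^{2c}\,d\mu_u\ge q(u)E(u),\qquad\int\xi^2\,d\mu_u\ge q(u)^{1+\gamma}E(u)=q(u)F(u).$$

By (3.19), $-(\log E)'\ge\kappa q$ and $-(\log F)'\ge\kappa q$ almost everywhere. The decrease of a nonincreasing function is at least the integral of minus its derivative. So, for $u\le u_*$,

$$E(u)\le\bar R^2\exp\Big(-\kappa\int_0^uq\Big),\qquad F(u)\ge F(u_*)\exp\Big(\kappa\int_u^{u_*}q\Big).$$

In particular, $Q:=\kappa\int_0^{u_*}q$ is finite, and $q(u)^\gamma\ge F(u_*)e^Q/\bar R^2$. Integration gives $Q\ge\kappa u_*\big(F(u_*)e^Q/\bar R^2\big)^{1/\gamma}$. Therefore

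$$F(u_*)\le\bar R^2e^{-Q}\Big(\frac Q{\kappa u_*}\Big)^\gamma\le\bar R^2\Big(\frac\gamma{e\kappa u_*}\Big)^\gamma=(\tau KR)^2u_*^{-\gamma}.\tag{3.20}$$

The final bound also holds when $F(u_*)=0$.

*Step 5: The last iterate.* Put $J=\lceil N\Phi_N\rceil$. Then $J\to\infty$, $J=o(N)$ and $J/N^2=o(\Phi_N^2)$. Summing (3.5) over $N-J\le k<N$ and using (3.8), we find $k$ in this range with

$$\|Gw_k-Gy_k\|^2\le C(\Phi_N^2/J+N^{-2})=o(\Phi_N^2).$$

Also $\|Gy_N\|^2\le\|Gy_k\|^2+CJ/N^2$. Hence, by (3.4), $\tau\|Gx_N\|\le\|d_k\|+o(\Phi_N)$.

Apply (3.7) with this $k$, with $n=\lfloor uN\rfloor$ for $u\in U$, and with $l=\lfloor rm\rfloor$ for $r>0$. Multiplying by $\sqrt N/a_m$ and using $a_k/a_N\to1$, we get

$$\lim_N\frac{\tau\|Gx_N\|}{\Phi_N}\le\frac{\sqrt{\psi(u,r)}}r+C_ur.$$

Let $r\downarrow0$, use (3.20), and let $u\uparrow1$. This proves $\limsup W_k/\Phi_k\le KR$. □

### 3.4. Completion of the proof of Theorem 3.1

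*The lower bound.* Identify a plane in $\mathcal H$ isometrically with $\mathbb C$. Let $\Pi$ be the orthogonal projection onto it, and take $p=R$. For large $N$, put $m=\lfloor\sqrt N\rfloor$ and $\vartheta=\sqrt{\gamma/(\sigma N)}$. Define affine operators by

$$\lambda M^{-1}Ax=\mathrm i(\beta-1)\vartheta\,(\Pi x-p),\qquad M^{-1}Bx=\frac{\mathrm i\vartheta}{2+\mathrm i\vartheta}(\Pi x-p).$$

The first has a skew linear part, so $A$ is maximally monotone. The multiplier in the second has real part equal to its squared modulus, so $B$ is $M$-cocoercive. The problem is admissible, and

$$Gx=\chi\,(\Pi x-p),\qquad\chi=\frac{\mathrm i(\beta-1)\vartheta+\lambda\mathrm i\vartheta/(2+\mathrm i\vartheta)}{1+\mathrm i(\beta-1)\vartheta}=\mathrm i\vartheta+\frac\beta2\vartheta^2+O(\vartheta^3).$$

Put $\rho_k=(1-s_k\chi)(1-t_k\chi)$ and $\rho=(1-s\chi)(1-t\chi)$. Then

$$\log\rho=-\mathrm i\tau\vartheta-\frac\sigma2\vartheta^2+O(\vartheta^3),\qquad\log\rho_k=\log\rho+O(\vartheta/k).$$

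In particular, $|\rho|^N\to e^{-\gamma/2}$. With $\pi_j:=a_j-a_{j-1}=\varepsilon_ja_j$, the algorithm gives

$$a_N(\Pi y_N-p)=(\Pi x_1-p)\prod_{k=1}^{N-1}\rho_k-p\sum_{j=1}^N\pi_j\prod_{k=j}^{N-1}\rho_k=-p\rho^N\sum_{j=1}^N\pi_j\rho^{-j}+o(a_m).$$

Indeed, the error is $O(1+a_NN^{-1/2}\log N)$, which is $o(a_m)$ by (3.1).

Fix an integer $L\ge1$, and put $\xi_0=\tau\sqrt{\gamma/\sigma}$. For $j\le Lm$, we have $\rho^{-j}=e^{\mathrm i\xi_0j/m}+o(1)$ uniformly. Also $a_m^{-1}\sum_{j\le rm}\pi_j\to r^c$ for every $r>0$. Thus

$$\frac1{a_m}\sum_{j\le Lm}\pi_j\rho^{-j}\to\int_0^Le^{\mathrm i\xi_0r}\,d(r^c),$$

where $d(r^c)$ means the unit mass at $0$ if $c=0$. As $L\to\infty$, this classical integral tends to $\Gamma(1+c)e^{\mathrm i\pi c/2}\xi_0^{-c}$.

For the remaining terms, the partial sums of $\rho^{-j}$ over $j\le N$ are $O(m)$, and $|\pi_{j+1}-\pi_j|\le Ca_j(\eta_j+j^{-2})$. Summation by parts and (3.2) give

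$$\Big|\sum_{Lm<j\le N}\pi_j\rho^{-j}\Big|\le Cm\,\frac{a_{Lm}}{Lm}\le Ca_mL^{c'-1}.$$

Letting $N\to\infty$ and then $L\to\infty$, we conclude that

$$\|Gy_N\|\sim\vartheta\,Re^{-\gamma/2}\,\Gamma(1+c)\,\xi_0^{-c}\,\frac{a_m}{a_N}=KR\,\Phi_N.$$

By (3.4), the same holds for $\|Gx_N\|$. This proves (i).

*Proof of (ii).* Fix the problem, and let $\bar x$ be its solution of least norm. We first recall the strong convergence argument of [1, 6]. Since $Gy_k\to0$, every weak cluster point of $(y_k)$ is a solution, by the demiclosedness principle [16]. Hence $\limsup\langle-\bar x,y_k-\bar x\rangle\le0$. Moreover,

$$\|x_{k+1}-\bar x\|^2\le\|y_k-\bar x\|^2\le\delta_k\|x_k-\bar x\|^2+2\varepsilon_k\langle-\bar x,y_k-\bar x\rangle.$$

By Lemma 2.4, $x_k\to\bar x$, and so $y_k\to\bar x$.

Let $n,l$ be as in (3.10). For each fixed integer $L\ge1$ and large $k$, Lemma 3.1 started at index $Ll$ gives

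$$\frac{a_n\|y_{n+l}-y_n\|}{a_l}\le CL^{c'}\|y_{Ll+l}-y_{Ll}\|+CL^{c'-1}.$$

Since $L$ is arbitrary, the left side tends to zero. Thus (3.10) becomes $\Theta_k\le\frac12\Theta_{\lfloor k/2\rfloor}+o(1)$. As $(\Theta_k)$ is bounded, it tends to zero. Now (3.4) and (3.6) prove (ii). □

**Remark 3.2.** The upper bound uses only (2.1). The theorem therefore also holds over all $1/\beta$-averaged operators with a fixed point of norm at most $R$, for any $\beta\ge1$. For the lower bound, take $\chi=\mathrm i\vartheta/(1+\mathrm i\beta\vartheta/2)$. The case $\beta=1$ covers (BCM19) for nonexpansive operators when $\alpha_k\to\alpha\in(0,1)$.

### 3.5. Convex minimization

The extremal problems above involve rotations. For the minimization problems considered in [1], a standard descent argument and Lemma 3.1 give a smaller order.

**Proposition 3.1.** *Let $A=\partial f$ and $B=\nabla\varphi$ define an admissible problem, where $f$ is proper, convex and lower semicontinuous and $\varphi$ is convex and differentiable. Let $\lambda\le1$. Under Assumption 3.1, the iterates of (A23) satisfy $\|x_k-Tx_k\|\le C/k$.*

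*Proof.* Put $V:=2\lambda(f+\varphi-\min(f+\varphi))\ge0$. The proximal gradient inequality [18, Lemma 2.3] reads

$$V(Ty)+\|Ty-x\|^2\le V(x)+\|y-x\|^2\qquad\forall x,y\in\mathcal H.\tag{3.21}$$

With $(y,x)=(w_k,p)$, it gives $V(x_{k+1})\le\|x_k-p\|^2-\|x_{k+1}-p\|^2+C/k$. Hence $V(x_j)\le C/n$ for some $j\in(n,2n]$.

With $(y,x)=(y_k,x_k)$, it gives $V(Ty_k)\le V(x_k)+Ck^{-2}$. By convexity, the same bound holds at $x'=(1-s_k)x_k+s_kTy_k$, and $\|w_k-x'\|\le C/k$. Applying (3.21) to $(w_k,x')$ yields

$$V(x_{k+1})+\tfrac12\|Gw_k\|^2\le V(x_k)+Ck^{-2}.$$

Thus $\sum_{k\ge2n}\|Gw_k\|^2\le C/n$, and $\|Gw_k\|\le C/n$ for some $k\in[2n,3n)$. Lipschitz continuity and (3.4) give $\|d_{k+1}\|\le C/n$. By Lemma 3.1 with $l=1$, we have $\|d_N\|\le C/n$ for all $N\ge3n$. The claim follows from (3.4) and (3.6). □

## 4. Comparison of the methods

In this section, $\dim\mathcal H\ge2$ and Assumption 3.1 holds. For (A23), we have $s=1-\alpha$ and $t=1$, so Theorem 3.1 gives (1.2). Evaluating the product in $\Phi_k$ gives the following two cases.

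**Corollary 4.1.**

(i) *If $\delta_k=1-c/(k+1)$ with $0<c<1$, then $W_k\sim KR\,k^{-(1+c)/2}$.*

(ii) *If $\delta_k=1-b/(k\log k)$ for large $k$, with $b>0$, then $W_k\sim2^{-b}R/\sqrt{e\sigma k}$.*

An iteration of (A23) costs two evaluations of $T$, and an iteration of (BCM19) costs one. We compare the methods after $2k$ evaluations each.

**Corollary 4.2.** *Let $W_k^{\mathrm A}$ be the worst residual of (A23) with $\alpha_k\to\alpha$. Let $W_k^{\mathrm B}$ be that of (BCM19) with $\alpha_k/2$ in place of $\alpha_k$ and the same sequence $(\delta_k)$. With $\sigma$ as in (1.2),*

$$\lim_{k\to\infty}\frac{W^{\mathrm A}_{k+1}}{W^{\mathrm B}_{2k+1}}=\Big(1+\frac{\alpha^2}{2\sigma}\Big)^{(1-c)/2}.$$

*This limit exceeds $1$ whenever $\alpha>0$. Among one-step schemes ($s_k=0$), the constant $K$ is smallest exactly when $t=(1+c)\beta/2$.*

*Proof.* By (3.1), $\Phi_{k+1}/\Phi_{2k+1}\to2^{(1+c)/2}$. The one-step method has

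$$\tau_{\mathrm B}=1-\frac\alpha2=\frac\tau2,\qquad\sigma_{\mathrm B}=\tau_{\mathrm B}(\beta-\tau_{\mathrm B})=\frac\sigma2+\frac{\alpha^2}4.$$

By Theorem 3.1, the ratio tends to $(2\sigma_{\mathrm B}/\sigma)^{\gamma/2}$, as claimed. For $s=0$, minimizing $K$ amounts to maximizing $t^{1+c}(\beta-t)^{1-c}$ on $(0,\beta)$. □

These statements concern the asymptotic worst case. They do not predict running times on the particular problems of [1]. For $c$ as small as $0.0005$, the influence of $x_1$ also disappears very slowly.

## 5. Conclusions

Under Assumption 3.1 and in dimension at least two, the worst-case residual of Algorithm 1 is asymptotic to $KRk^{-1/2}\prod_{\sqrt k<j\le k}\delta_j$, and affine problems in a plane are asymptotically extremal. Small Tikhonov terms therefore improve the asymptotic worst-case bound, in addition to enforcing strong convergence. Per evaluation, the second forward-backward step gives no further improvement over a suitably relaxed single step. The theorem does not cover $c\ge1$ or parameter sequences of larger variation.
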